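# Rare Resets: The Price of Lasting Parity in Stochastic Meritocracies

Claude

*Autonomous unpublished manuscript*

## Abstract

Meritocratic selection combined with in-group advantage can turn sampling noise into lasting inequality between identical groups. We ask how much merit a selector must give up to prevent this while still admitting equally qualified members of both groups at equal rates. We study a finite-type version of the model of Pokharel, Sen, Das and Ziani. It has two groups of size $N$, an additive benefit from admission, an advantage that varies smoothly with a group's lead, and a parity equilibrium with one unstable mode. We first show that small corrections cannot preserve parity: a loss of order $N$ must recur every $O(\log N)$ generations. We then find the exact price. Suppose the gap must stay below $N^{-\gamma}$, with $0<\gamma<1/2$, over a horizon that is much longer than $\log N$ and at most polynomial in $N$. For almost every model in which equal-rate selection can reverse a small lead, the least possible loss per generation is
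$$
(1+o(1))\,\frac{2\kappa N}{(\frac12-\gamma)\log N\,\Big(\frac1{\log\lambda}+\frac1{\log(1/\rho)}\Big)}.
$$
Here $\lambda$ is the growth rate of a lead, $\rho$ is the decay rate of the slowest stable mode, and $\kappa$ is the per-capita cost of one reversal. With two types, no direct inheritance, and advantage conferred by admissions, an asymptotically optimal policy uses no group data: it selects on merit and holds one pure lottery every $\Theta(\log N)$ generations.

## 1 Introduction

Selection into a scarce program shapes the next generation of applicants. Pokharel et al. (2025) show how far this feedback can go. In their model two identical groups compete for college seats, and the selection rule is meritocratic, fair and efficient. Chance gives one group a lead, and an *affinity advantage* for the leading group makes the lead last. They argue that reaching parity once is therefore not enough, and they leave the design of interventions open. They also prove that only one deterministic rule has all three properties, so an intervention must give something up.

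Selectors are often unable or unwilling to treat equally qualified applicants differently by group. We therefore keep fairness and efficiency and ask: *what is the smallest departure from meritocracy that keeps two groups equal, and what policy achieves it?*

A fair rule can favor a trailing group only by favoring the types of applicants that are more common in that group. At parity there are no such types. The rule's leverage is thus proportional to the gap it is trying to close, and slowing the growth of a tiny gap costs as much as slowing a much larger one. A steady correction that works loses a constant fraction of total merit in every generation.

We show that, when a fair rule can reverse a small lead, the optimal policy is intermittent. It lets the gap grow under pure meritocracy and then removes the growing component in a short, drastic intervention, which we call a *reset*. Sampling noise, of size $N^{-1/2}$, needs order $\log N$ generations to grow back. The resulting loss is of order $N/\log N$ per generation, and we prove that no fair policy does better. For almost every such model, our upper and lower bounds agree in the leading constant.

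The constant contains an unexpected term. A reset usually leaves behind differences between the groups that fade on their own. While they last, they make type a proxy for group, and the selector can use this proxy to cancel new noise at almost no cost. The time these differences take to fade is added to the time between resets.

**Paper Structure.** We proceed as follows.

a) Section 3 introduces the model. It allows any finite number of types and direct inheritance. It assumes an additive benefit from college and a Lipschitz affinity advantage.

b) Section 4 treats models with one unstable mode. It shows that large interventions must recur (Theorem 1) and determines the price of parity (Theorem 2).

c) Section 5 solves two special cases. A periodic lottery is asymptotically optimal in the first (Theorem 3). The second is a smoothed version of the two-type model of Pokharel et al., where the price is $0$, $\Theta(N/\log N)$, $\Theta(N)$ or infinite, with explicit thresholds (Theorem 4).

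All proofs are in Appendix A. To our knowledge, these are the first matching bounds on the cost of holding an unstable parity equilibrium against finite-population noise with fair rules. A deterministic model cannot exhibit this cost, since exact parity, once reached, would last forever.

## 2 Background and related work

**Inequality between identical groups.** Bowles et al. (2014) show that social spillovers can amplify negligible initial differences. Pokharel et al. (2025) identify sampling noise as a source of such differences under meritocratic selection. Our model and our notion of fairness come from their paper. We take the instability of parity as our starting point.

**Long-term interventions.** Coate and Loury (1993) ask whether affirmative action can be temporary, and Heidari and Kleinberg (2021) characterize when an optimal policy uses it persistently. Liu et al. (2018), Mouzannar et al. (2019) and Zhang et al. (2020) study the long-run effects of static fairness constraints. Jabbari and Wang (2026) bound a long-term price of fairness for group-dependent policies. These works concern disparities that are already present. Ours concerns the recurring cost of preventing new ones.

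**Blind rules and lotteries.** Chan and Eyster (2003) and Fryer et al. (2008) show in static models that color-blind pursuit of diversity flattens the relation between scores and admission. Jain et al. (2024) argue for randomizing scarce allocations. Our results address how such randomization should be spread over time.

**Control of unstable equilibria.** Logarithmic passage times near a noisy saddle are classical (Kifer, 1981; Stone and Holmes, 1990). So are the idea of steering onto a stable manifold (Ott et al., 1990) and the sparsity of controls with $L^1$ costs (Nagahara et al., 2016). We use all three ideas. Arapostathis et al. (2018) express the cost of holding a diffusion near an unstable equilibrium through its unstable eigenvalues, for additive control with quadratic cost. Fairness makes our control multiplicative, which changes both the order of the cost and the form of the solution.

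## 3 Model

Groups $A$ and $B$ each have $N$ members. Each individual has a type $k\in\{1,\dots,m\}$ with merit $w_k$, where $m\ge2$ and $w_1<\dots<w_m$. Let $X_i(t)$ be the type distribution of group $i$ in generation $t$, and put
$$
Y(t)=\tfrac12\big(X_A(t)+X_B(t)\big),\qquad \Delta(t)=X_A(t)-X_B(t).
$$
The gap $\Delta(t)$ lies in $H=\{x\in\mathbb R^m:\sum_kx_k=0\}$. The college has an integer number $2\alpha N$ of seats, with $0<\alpha<1$, and it fills them all. We let $N\to\infty$ with the other parameters fixed.

### Selection Rule

In each generation a *policy* decides how many seats each type receives. Equivalently, it chooses admission rates $r\in\mathcal R(Y(t))$, where
$$
\mathcal R(y)=\{r\in[0,1]^m: r\cdot y=\alpha\}.
$$
The choice may be random, and it may depend on the whole history, including the current $X_A$ and $X_B$.

**Definition 1 (Fair policy).** Fix a constant $C_f\ge1$. For a group $i$ and a type $k$, let $D$ be the number of admitted type-$k$ members of group $i$ minus $NX_{ik}r_k$. A policy is *fair* if, given the history and $r$, each such $D$ satisfies
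$$
\mathbb P(|D|>s\sqrt N)\le 2e^{-s^2/C_f}\qquad\text{for all }s>0.
$$

This is the equal-rate requirement of Pokharel et al., who follow Hardt et al. (2016), with room for sampling error. Drawing uniformly within each type is fair (Hoeffding, 1963). All the fair policies we construct do this, so they never use an applicant's group. Our lower bounds hold for every $C_f$, so they also cover policies that deliberately move any fixed multiple of $\sqrt N$ seats between groups.

**Definition 2 (Regret).** The *regret* of a generation is the total merit lost relative to meritocratic selection from the same applicants. It equals $2Nc(Y(t),r)$, where
$$
c(y,r)=\max_{r'\in\mathcal R(y)}\sum_kw_ky_k(r'_k-r_k).
$$

### Type Transitions

Let $a_i$ be the admitted fraction of group $i$. After selection, each individual is replaced by one child in the same group. The children's types are conditionally independent.

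**Model 1 (Smooth Affinity Advantage).** Consider a type-$k$ parent in group $i$, and let $j$ be the other group. The child's type has distribution
$$
Q_k+b\quad\text{if the parent is admitted},\qquad Q_k+\varphi(X_i-X_j,\,a_i-a_j)\quad\text{otherwise}.
$$
The stochastic matrix $Q$, with columns $Q_k$, describes inheritance, and $b\in H$ is the benefit of college. The affinity advantage $\varphi:H\times\mathbb R\to H$ is Lipschitz with $\varphi(0)=0$, and $\varphi(z)-\varphi(-z)$ is $C^2$ near $0$. We assume that the displayed expressions are probability vectors and that every $Q_k+b$ has positive entries.

The matrix with columns $Q_k+\alpha b$ is positive, so it has a unique stationary distribution $y^*$, whose entries are positive. Society starts at parity, with $X_A(0)=X_B(0)=y^*+O(1/N)$. We write $\mathcal R=\mathcal R(y^*)$ and $c(r)=c(y^*,r)$. The meritocratic rates at $y^*$ are denoted by $r^*$.

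**Definition 3 (Price of parity).** Fix a horizon $T=T_N$ with $T/\log N\to\infty$ and $T\le N^{O(1)}$. The system is at *$\eta$-parity* at time $t$ if $\frac12\|\Delta(t)\|_1\le\eta$. A policy *sustains* $\eta$-parity if, with probability at least $1-1/N$, this holds at all $t\le T$. The *price* $\Pi_N(\eta)$ is the infimum of the expected regret per generation over fair policies that sustain $\eta$-parity. It is $\infty$ if there are none.

**Remark 1.** A finite horizon is necessary. In every generation, the children of the admitted have a positive probability of creating a large gap.

## 4 Main Results

Given the admission gap $v=a_A-a_B$, the expected next value of $\Delta$ is
$$
F(\Delta,v)=Q\Delta+vb+(1-\alpha-\tfrac v2)\,\varphi(\Delta,v)-(1-\alpha+\tfrac v2)\,\varphi(-\Delta,-v).
$$
Near the origin this has the form
$$
F(\Delta,v)=M_0\Delta+vg+n(\Delta,v),\tag{1}
$$
where $M_0$ is a linear map of $H$ and $g\in H$. The remainder satisfies $n(0)=0$ and has Lipschitz constant $O(\delta)$ on the ball of radius $\delta$.

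Under a fair policy, $v=r\cdot\Delta$ up to noise. Small gaps under meritocracy are therefore governed by the map $M=M_0+g\,r^{*\top}$ on $H$.

**Assumption 1 (One unstable mode).** $M$ has an algebraically simple eigenvalue $\lambda>1$, and its other eigenvalues have modulus less than $1$.

We impose this throughout Section 4. Let $e$ and $\ell$ be right and left eigenvectors for $\lambda$, with $\ell(e)=1$. Let $\rho$ be the largest modulus of the other eigenvalues, with $\rho=0$ if $m=2$.

### 4.1 Recurring Interventions

Our first result rules out both gradual correction and a final end to intervention, even when the tolerance is a constant.

**Theorem 1.** *There are constants $\eta_0,\delta_0,K_0>0$ with the following property. For every fair policy and every $s\le T-K_0\log N$, the probability that both of the following hold is $o(1)$, uniformly in the policy and in $s$:*

- *the system is at $\eta_0$-parity at all times up to $s+K_0\log N$;*
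- *no generation in $[s,s+K_0\log N]$ has regret above $\delta_0N$.*

*In particular, $\Pi_N(\eta_0)=\Omega(N/\log N)$.*

Thus a fair policy that never loses more than $\delta_0N$ merit in one generation fails, however much group data it collects. A policy that returns to meritocracy on a fixed date loses parity within $O(\log N)$ generations of that date.

### 4.2 The Price of Parity

For $r\in\mathcal R$ and $\theta>0$, put
$$
M_\theta(r)=M+\theta\,g\,(r-r^*)^\top.
$$
The map $M_1(r)$ describes the effect of rates $r$ on a small gap. The parameter $\theta$ amplifies the effect of departing from meritocracy.

**Definition 4 (Reset cost).** Let
$$
\kappa(\theta)=\inf\Big\{\sum_{j=1}^nc(r_j):\ n\ge1,\ r_j\in\mathcal R,\ \ \ell\big(M_\theta(r_n)\cdots M_\theta(r_1)e\big)<0\Big\},
$$
with $\inf\emptyset=\infty$.

So $\kappa(1)$ is the least per-capita cost of reversing a small lead. It does not depend on $N$. The function $\kappa$ is nonincreasing, because a larger $\theta$ can imitate a smaller one by moving each $r_j$ toward $r^*$. We write $\kappa(1+)=\lim_{\theta\downarrow1}\kappa(\theta)$.

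If $\rho>0$, let $E_\rho$ be the real spectral subspace of $M$ for the eigenvalues of modulus $\rho$. We call the model *excitable* if $\rho=0$ or if $g$ has a nonzero spectral component in $E_\rho$.

**Theorem 2.** *Let $\eta=N^{-\gamma}$ with $0<\gamma<\frac12$, and put*
$$
D_N=\Big(\frac12-\gamma\Big)\log N\,\Big(\frac1{\log\lambda}+\frac1{\log(1/\rho)}\Big),
$$
*where the last term is $0$ if $\rho=0$.*

*a) We have $\liminf_N D_N\Pi_N(\eta)/(2N)\ge\kappa(1+)>0$.*

*b) If the model is excitable, then $\limsup_N D_N\Pi_N(\eta)/(2N)\le\kappa(1)$.*

*c) Fix $\alpha,w,Q,b$. For Lebesgue-almost every pair $(M,g)$ satisfying Assumption 1, the model is excitable and $\kappa(1+)=\kappa(1)$. In that case, if $\kappa(1)<\infty$,*
$$
\Pi_N(\eta)=(1+o(1))\,\frac{2N\kappa(1)}{D_N}.
$$

The pair $(M,g)$ is an invertible affine function of the derivative of $\varphi(z)-\varphi(-z)$ at $0$. Part (c) is therefore a statement about almost every affinity law.

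*Proof sketch.* The optimal policy repeats three phases. It *waits* under meritocracy while noise grows from about $N^{-1/2}$ to about $\eta$, at rate $\lambda$. It then *resets*, moving the gap into the stable subspace $\ker\ell$. Finally it *holds* the gap there with vanishingly small corrections, until the gap has decayed to the noise level at rate $\rho$. A cycle lasts about $D_N$ generations.

For the lower bound, we show that a limited budget cannot keep the gap away from the direction $e$ for longer than the holding phase. Once the gap points along $e$, a budget below $\kappa(1+)$ changes its growth by only a bounded factor, however the spending is spread over time. The full proof is in Appendices A.3–A.5. ∎

The price is due to the equal-rate requirement, as the following comparison shows.

**Proposition 1.** *Suppose $\ell(g)\ne0$ and $0<r^*_k<1$ for some $k$. For $0<\gamma<\frac12$, there is a policy with zero regret that sustains $N^{-\gamma}$-parity. It departs from equal rates by $O(\sqrt N\log N)$ seats per generation, all within type $k$.*

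Under these hypotheses, a group-based adjustment of order $\sqrt N$ seats leaves the lower bound intact, while one of order $\sqrt N\log N$ removes the price entirely.

## 5 Two Explicit Models

Throughout this section, $\eta=N^{-\gamma}$ with $0<\gamma<\frac12$.

**Advantage from admissions.** Suppose that a parent's type affects the child only through admission, and that affinity depends on which group won more seats. A pure lottery, $r=\alpha\mathbf 1$, then erases the expected gap.

**Theorem 3.** *Suppose that all columns of $Q$ are equal, that $\varphi$ depends only on its last argument, and that $\lambda=r^*\cdot g>1$. Then $\rho=0$ and*
$$
\kappa(1+)=\kappa(1)=\min\{c(r):r\in\mathcal R,\ r\cdot g\le0\}.
$$
*Consider the policy that holds a pure lottery once every*
$$
P=\left\lfloor\frac{(\frac12-\gamma)\log N-2\log\log N}{\log\lambda}\right\rfloor
$$
*generations and is otherwise meritocratic. It sustains $\eta$-parity. If $m=2$, or more generally if $g_k/y_k^*$ is an affine function of $w_k$, its regret per generation is $(1+o(1))\Pi_N(\eta)$.*

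This policy needs no data on group membership. Under the last condition, it asymptotically matches the best fair policy that observes both groups exactly.

**Advantage from high types.** Now take the two-type model of Pokharel et al. with $q=0$ and $\alpha<\frac12$. An admitted parent has a high-type child with probability $p\in(0,1)$. We replace their fixed boost by one proportional to the lead. A rejected parent whose group leads by $x>0$ in the share of high types has a high-type child with probability $\min\{1,\epsilon x\}$. Other rejected parents have low-type children.

We set $w_2-w_1=1$, so regret counts the seats that go to low types in place of high types. Put
$$
\hat\epsilon=\epsilon(1-\alpha)(1-\alpha p),\qquad \lambda=\frac{\hat\epsilon+p(1-\alpha)}{1-\alpha p}.
$$

**Theorem 4.** *In this model, for large $N$:*

*a) If $\hat\epsilon<1-p$, then $\Pi_N(\eta)=0$.*

*b) If $1-p<\hat\epsilon<\alpha p$, then*
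$$
\Pi_N(\eta)=(1+o(1))\,\frac{2\alpha\big(\hat\epsilon+p(1-\alpha)\big)\log\lambda}{\frac12-\gamma}\cdot\frac N{\log N}.
$$

*c) If $\max\{1-p,\alpha p\}<\hat\epsilon<1$, then $\Pi_N(\eta)=\Theta(N)$.*

*d) If $\hat\epsilon>1$, no fair policy sustains $\eta$-parity.*

Regime (b) exists exactly when $p(1+\alpha)>1$. Cheap resets thus require a college that is effective enough and not too scarce. In this model a reset must admit low types at a higher rate than high types.

## 6 Discussion and Conclusion

When parity is unstable, noise makes its preservation a recurring expense. For the models covered by Theorem 2(c), that expense is governed by three quantities: how fast a lead grows, how slowly other differences fade, and what one reversal costs.

**Limitations of Modeling Choices.** We treat two groups of equal size, one unstable mode and an additive college benefit. The discontinuous boost and the case $q>0$ of Pokharel et al. are not covered. When $\kappa(1+)=\infty$, our general bound shows only that the price is $\omega(N/\log N)$; the linear lower bound is proved for the model of Theorem 4. The policy in Theorem 2(b) needs the model and the exact type distribution of each group. Finally, a saving of order $\log N$ is modest at realistic population sizes.

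**Impact.** The timing of a fair intervention matters as well as its size. In our model, small corrections made every year cannot preserve parity, while rare large ones with a vanishing average cost per person sometimes can. Assessments that look at one year at a time would miss this difference.

## A Proofs of Theoretical Results

### A.1 Stochastic Setting: Preliminaries

Constants may depend on the model, on $C_f$, and on the parameters fixed in each proof. They never depend on $N$, $t$ or the policy. We write
$$
\nu=N^{-1/2}\log N,\qquad L=\log(\eta\sqrt N),\qquad\beta=\ell(g).
$$

Fix $\rho_1\in(\rho,1)$, as close to $\rho$ as needed. Choose a norm on $\ker\ell$ in which $|Mx|\le\rho_1|x|$, and extend it to $H$ by
$$
|x|=|\ell(x)|+|x-\ell(x)e|.
$$
Then $|M|=\lambda$. We measure parity in this norm. That changes $\eta$ by a constant factor, which affects none of the arguments. Write $U=\ell(\Delta)$ and $S=\Delta-Ue$.

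We use three facts about admission rates.

- **(R1)** The point $\alpha\mathbf 1$ is in the relative interior of $\mathcal R$, and $\mathcal R$ affinely spans $\{r:r\cdot y^*=\alpha\}$. A nonzero $x\in H$ is not a multiple of $y^*$, so $r\mapsto r\cdot x$ is nonconstant on $\mathcal R$. By compactness, its range has length at least a constant times $|x|$.
- **(R2)** The function $c$ is affine and nonnegative on the polytope $\mathcal R$, and it vanishes only at $r^*$. Hence $|r-r^*|\le Cc(r)$.
- **(R3)** Every point of $\mathcal R(y)$ is within $C|y-y^*|$ of $\mathcal R$, and conversely: mix it with $\mathbf 0$ or $\mathbf 1$ to restore the capacity constraint. If $\tilde r$ is the nearest point of $\mathcal R$ to $r\in\mathcal R(y)$, it follows that $c(y,r)=c(\tilde r)+O(|y-y^*|)$.

**Lemma 1.** *Under a fair policy that uses rates $r$ at time $t$,*
$$
\Delta(t+1)=F\big(\Delta(t),r\cdot\Delta(t)\big)+\xi(t),
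$$
$$
Y(t+1)-y^*=Q\big(Y(t)-y^*\big)+O(|\Delta(t)|)+\xi'(t).
$$
*Given the history and $r$, the errors satisfy:*

*(i) $\mathbb P(|\xi|+|\xi'|>s/\sqrt N)\le Ce^{-s^2/C}$ for all $s>0$.*

*(ii) For each $x\in H$ there is $p(x)>0$ such that $\mathbb P(|\sqrt N\xi-x|\le1)\ge p(x)$ for large $N$.*

*Proof.* By fairness, $v-r\cdot\Delta$ has tails as in (i). Given the admissions, the next values of $\Delta$ and $Y$ have means $F(\Delta,v)$ and $QY+\alpha b+O(|\Delta|+|v|)$. Their fluctuations are $1/N$ times sums of $2N$ independent, bounded, centered vectors. Since $F$ is Lipschitz and $y^*=Qy^*+\alpha b$, Hoeffding's inequality gives the two formulas and (i).

For (ii), with probability at least $\frac12$ we have $|F(\Delta,v)-F(\Delta,r\cdot\Delta)|\le C/\sqrt N$. Condition on such admissions. Each of the $2\alpha N$ admitted parents has a child distribution with positive entries. So the fluctuation of $\sqrt N\Delta(t+1)$ has covariance bounded above and below on $H$. By the central limit theorem, applied along subsequences on which the covariance converges, this fluctuation falls in any unit ball centered in a fixed bounded set with probability bounded away from zero. ∎

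Rounding prescribed rates to whole seats changes $\xi$ and $\xi'$ by $O(1/N)$ and regret by $O(1)$. We absorb this rounding without further comment.

Let $\mathcal G$ be the event that $|\xi(t)|,|\xi'(t)|\le\nu$ for all $t\le T$. By (i), it fails with probability $N^{-\omega(1)}$.

On $H$, the matrix $Q$ agrees with the positive stochastic matrix whose columns are $Q_k+b$, so it is a strict $\ell^1$ contraction there. On $\mathcal G$, and for $\eta\ge\nu$, we therefore have $|Y-y^*|\le C\eta$ for as long as $\eta$-parity has held. By (1) and (R3), for small $\eta$ we then have
$$
\Delta(t+1)=M_1(\tilde r_t)\Delta(t)+O(\eta|\Delta(t)|)+\xi(t),\qquad\text{regret}=2N\big(c(\tilde r_t)+O(\eta)\big).\tag{2}
$$
Meritocratic selection satisfies (2) with $\tilde r_t$ replaced by $r^*$, by (R2).

### A.2 Proof of Theorem 1

The proof has two steps:

1. Unless the policy intervenes heavily, the gap aligns with $e$ and rises above the noise (Lemma 2).
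2. An aligned gap grows geometrically under small interventions.

Call a generation *$\delta$-gentle* if $|\Delta|\le\delta$, $|Y-y^*|\le\delta$, and its regret is at most $\delta N$. For $K\ge1$, put $Z(x)=|\ell(x)|-K|x-\ell(x)e|$. We say that the gap is *aligned* if $Z(\Delta)\ge\nu\log N$.

**Lemma 2.** *Fix $K\ge1$ and $\rho_2\in(\rho_1,1)$. There is $\delta>0$ such that the following holds for every fixed $J\ge0$. Let $\nu\le\eta\le1$, and let $I\subset[0,T]$ be the interval that starts at $s$ and has length*
$$
\frac L{\log(1/\rho_2)}+(\log N)^{2/3}.
$$
*With probability $1-o(1)$, uniformly over $s$ and over fair policies, at least one of the following occurs: $|\Delta(s)|>\eta$; more than $J$ generations in $I$ are not $\delta$-gentle; or the gap is aligned at some time in $I$.*

*Proof.* In a gentle generation, (1), (R2) and (R3) show that $\hat\Delta=F(\Delta,r\cdot\Delta)$ equals $M\Delta+O(\delta|\Delta|)$. Fix $\lambda_1\in(1,\lambda)$. For small $\delta$,
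$$
Z(\hat\Delta)\ge\lambda_1|U|-K\rho_2|S|\ge\max\{\lambda_1Z(\Delta),\ \rho_2Z(\Delta)\}.\tag{3}
$$
Adding the noise lowers $Z$ by at most $K|\xi|$.

Work on $\mathcal G$, and suppose that none of the three alternatives occurs.

*The gap falls to the noise level.* Since the gap is never aligned in $I$, we have $|\Delta|\le(K+1)|S|+\nu\log N$ there. For small $\delta$, a gentle generation therefore gives
$$
|S(t+1)|\le\rho_2|S(t)|+C\nu\log N.
$$
Any other generation gives the same bound with $C$ in place of $\rho_2$, because $F$ is Lipschitz and $F(0)=0$. There are at most $J$ such generations. Hence $|\Delta|\le C\nu\log N$ at all times in $I$ after $s+L/\log(1/\rho_2)$.

*The gap cannot stay there.* The rest of $I$ contains $\lceil\sqrt{\log N}\rceil$ consecutive blocks of $2h+1$ generations, where $h=\lceil(\log\log N)^2\rceil$. Number the generations of a block from $0$. Call the block *lucky* if:

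1. $\sum_{j<h}\rho_2^{h-1-j}|\xi(j)|\le C_1/\sqrt N$;
2. $\sqrt N\xi(h)$ is within distance $1$ of $\pm C_2e$, with the sign of $\ell(\hat\Delta)$ in generation $h$ (either fixed sign if this is zero);
3. $\sum_{j=1}^h\lambda_1^{-j}|\xi(h+j)|\le C_1/\sqrt N$.

By Lemma 1(i) and Markov's inequality, we can choose $C_1$ so that conditions 1 and 3 each have conditional probability at least $\frac12$. Set $C_2=2KC_1+K+3$. By Lemma 1(ii), each block is lucky with conditional probability bounded away from zero. So with probability $1-o(1)$, more than $J$ blocks are lucky. One of these consists entirely of gentle generations.

In that block, write $Z_j$ for $Z(\Delta(j))$. We have $Z_0\ge-C\nu\log N$, and $\rho_2^h$ is smaller than any fixed negative power of $\log N$. Applying (3) with the three conditions in turn gives
$$
Z_h\ge-\frac{KC_1+1}{\sqrt N},\qquad Z_{h+1}\ge\frac{KC_1+1}{\sqrt N},\qquad Z_{2h+1}\ge\frac{\lambda_1^h}{\sqrt N}\ge\nu\log N.
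$$
The gap is then aligned, which is a contradiction. ∎

To prove Theorem 1, apply Lemma 2 with $K=1$ and $J=0$, and put $\delta_0=\delta$. Choose $\eta_0$ so small that, on $\mathcal G$, a history of $\eta_0$-parity implies $|\Delta|,|Y-y^*|\le\delta$.

On the event in the theorem, intersected with $\mathcal G$, every generation of the window is gentle. Outside an event of probability $o(1)$, the gap becomes aligned within $O(\log N)$ generations. From then on, (3) gives $Z_{t+1}\ge\lambda_1Z_t-\nu$. So $Z$ exceeds $\eta_0$ after $O(\log N)$ further generations, contradicting parity if $K_0$ is large enough.

A policy that sustains $\eta_0$-parity therefore has expected regret at least $(1-o(1))\delta_0N$ in each window. Summing over disjoint windows gives the bound on $\Pi_N(\eta_0)$. ∎

### A.3 Proof of Theorem 2(a)

Since $|M/\lambda|=1$, fact (R2) gives, for $\theta\le2$,
$$
\big|\lambda^{-n}M_\theta(r_n)\cdots M_\theta(r_1)-\lambda^{-n}M^n\big|\le\exp\Big(C\sum_jc(r_j)\Big)-1.\tag{4}
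$$
A sequence of small total cost therefore cannot reverse a lead. Hence $\kappa(1+)\ge\kappa(2)>0$.

The key step is that a budget too small for a reversal cannot even come close to one, regardless of the number of generations.

**Lemma 3.** *If $c'<\kappa(1+)$, there is $a_0\in(0,1]$ such that*
$$
\ell\big(M_1(r_n)\cdots M_1(r_1)e\big)\ge a_0\lambda^n
$$
*for every $n$ and all $r_1,\dots,r_n\in\mathcal R$ with $\sum_jc(r_j)\le c'$.*

*Proof.* If $\beta=0$, the left side equals $\lambda^n$. So assume $\beta\ne0$. Choose $h\in(0,1]$ with $c'<\kappa(1+h)$, and put $f_j(x)=(r_j-r^*)\cdot x$. For multipliers $s_j\in[0,1+h]$, consider the trajectory
$$
\tilde x_1=e,\qquad \tilde x_{j+1}=\lambda^{-1}\big(M\tilde x_j+s_jf_j(\tilde x_j)g\big).
$$
Its $j$th step is $\lambda^{-1}M_{1+h}(r_j')$, where $r_j'=r^*+\frac{s_j}{1+h}(r_j-r^*)$ lies in $\mathcal R$ and costs at most $c(r_j)$. By the definition of $\kappa(1+h)$,
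$$
\ell(\tilde x_j)\ge0\quad\text{for all }j\text{ and all choices of multipliers.}\tag{5}
$$
Let $x_j$ be the trajectory with all $s_j=1$, and put $u_j=\ell(x_{j+1})-\ell(x_j)=\beta f_j(x_j)/\lambda$.

Fix a small $\delta>0$. Partition $\{1,\dots,n\}$ greedily into consecutive blocks, each of which is a single index or has total cost at most $\delta$. Any two consecutive blocks together cost more than $\delta$, so there are at most $2c'/\delta+2$ blocks.

Consider a block $[i,k]$. Take $s_j=1$ before it and $s_j=1-h\operatorname{sgn}(u_j)$ inside it. Let $\tilde u_j=\ell(\tilde x_{j+1})-\ell(\tilde x_j)$, and put
$$
V=\sum_{j=i}^k|u_j|,\qquad W=\sum_{j=i}^k|\tilde u_j-u_j|.
$$
We have $\tilde x_i=x_i$ and
$$
\tilde x_{j+1}-x_{j+1}=\lambda^{-1}M(\tilde x_j-x_j)+(\tilde u_j-u_j)\,g/\beta.
$$
Hence $|\tilde x_j-x_j|\le W|g|/|\beta|$ throughout the block. It follows that
$$
\tilde u_j=u_j-h|u_j|+\zeta_j,\qquad |\zeta_j|\le Cc(r_j)W,\qquad\zeta_i=0.
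$$
If $\delta$ is small enough, $\sum_j|\zeta_j|\le W/3$ for both kinds of block. Then $W\le hV+W/3$, and so $\sum_j|\zeta_j|\le hV/2$. By (5),
$$
0\le\ell(\tilde x_{k+1})\le\ell(x_{k+1})-\frac{hV}2\le\ell(x_{k+1})-\frac h2\big(\ell(x_i)-\ell(x_{k+1})\big).
$$
Thus $\ell(x_{k+1})\ge\frac h{2+h}\,\ell(x_i)$. Multiplying over the bounded number of blocks proves the lemma. ∎

Now fix $0<c''<c'<\kappa(1+)$. By (4), every product of consecutive matrices $M_1(r_j)/\lambda$ of total cost at most $c'$ has norm at most some $C_3\ge1$. Put $K=2C_3/a_0$. Take $\delta$ from Lemma 2, and put $J=\lceil2c''/\delta\rceil$.

Consider a window in $[0,T]$ of length
$$
\frac L{\log(1/\rho_2)}+(\log N)^{2/3}+\frac L{\log\lambda}+2.
$$
We claim that the following event has probability $o(1)$: $\eta$-parity holds at all times up to the end of the window, and the total regret in the window is at most $2Nc''$.

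On this event and $\mathcal G$, at most $J$ generations in the window are not gentle. Also, (2) gives $\sum_tc(\tilde r_t)\le c'$ for large $N$. By Lemma 2, outside an event of probability $o(1)$, the gap is aligned at some time $t_0$ with at least $\lceil L/\log\lambda\rceil$ generations left in the window.

Put $x_j=\lambda^{-j}\Delta(t_0+j)/U(t_0)$. Then $|x_0-e|\le1/K$, and (2) gives
$$
x_{j+1}=\lambda^{-1}M_1(\tilde r_{t_0+j})x_j+\zeta_j,\qquad|\zeta_j|\le C\eta|x_j|+\frac{\lambda^{-j}}{\log N}.
$$
The matrix products are bounded by $C_3$, and $\eta\log N\to0$. So the $x_j$ are bounded in the window and $\sum_j|\zeta_j|=o(1)$. Lemma 3 now yields
$$
\ell(x_j)\ge a_0-C_3/K-o(1)\ge a_0/3.
$$
At $j=\lceil L/\log\lambda\rceil$ this gives
$$
|U(t_0+j)|\ge\frac{a_0}3\,\eta\sqrt N\,\nu\log N>\eta,
$$
contradicting parity. This proves the claim.

A policy that sustains $\eta$-parity therefore has expected regret at least $(1-o(1))2Nc''$ in each window. Sum over disjoint windows, using $T/\log N\to\infty$. Then let $c''\uparrow\kappa(1+)$ and $\rho_1,\rho_2\downarrow\rho$. ∎

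### A.4 Proof of Theorem 2(b)

We may assume $\kappa(1)<\infty$, which forces $\beta\ne0$. Fix $c'>\kappa(1)$. The proof has three steps:

1. Find a reset of cost below $c'$ that tolerates small perturbations (Lemma 4).
2. Define a step that lands the gap next to $\ker\ell$, on a side from which it can be controlled.
3. Bound the cost and the duration of a cycle.

**Lemma 4.** *There are $r_1,\dots,r_n$ in the relative interior of $\mathcal R$, with total cost below $c'$, such that the vectors $x_1=e$ and $x_{j+1}=M_1(r_j)x_j$ satisfy:*

- *$x_j\ne0$ for $j\le n$, and $\ell(x_{n+1})=0$;*
- *if $\rho>0$, then $x_{n+1}$ has a nonzero component in $E_\rho$.*

*Proof.* Take a sequence as in Definition 4 with cost below $c'$, and prepend $r^*$. Move all its terms slightly into the relative interior. The final value of $\ell$ stays negative, the cost stays below $c'$, and $r_1$ is as close to $r^*$ as we like.

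Replace each $r_j$ by $r^*+\theta(r_j-r^*)$. The final value of $\ell$ is positive at $\theta=0$ and negative at $\theta=1$, so it vanishes at some $\theta\in(0,1)$. For this $\theta$ the rates are still interior and the cost is no larger. Truncate the sequence at the first $n$ with $\ell(x_{n+1})=0$. Since $r_1$ is close to $r^*$, we have $n\ge2$. This proves the first property.

Suppose $\rho>0$ and the second property fails. By (R1), small changes in $r_{n-1}$ and $r_n$ can increase $(r_{n-1}-r^*)\cdot x_{n-1}$ by a small $h>0$ and decrease $(r_n-r^*)\cdot x_n$ by $\lambda h$. Then $x_{n+1}$ changes by $h(M-\lambda)g$. This vector lies in $\ker\ell$, and by excitability it has a nonzero component in $E_\rho$. ∎

Put
$$
\tau=(\log N)^{-2},\qquad\nu_1=\nu/\tau^2,\qquad\eta_1=\eta/\log N.
$$
We work on $\mathcal G$. The analysis below shows inductively that $|\Delta|=O(\eta_1)$ at all times, so parity holds and (2) applies. If $\mathcal G$ fails, the policy switches to meritocracy.

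**Realizing an admission gap.** Suppose $r_-,r_+\in\mathcal R$ satisfy
$$
r_-\cdot\Delta+\tau^2|\Delta|\le v\le r_+\cdot\Delta-\tau^2|\Delta|.
$$
Move $r_\pm$ into $\mathcal R(Y)$ by (R3) and interpolate. Since $\eta=o(\tau^2)$, we obtain $r\in\mathcal R(Y)$ with $r\cdot\Delta=v$ exactly. This $r$ is within $O(\eta)$ of the segment $[r_-,r_+]$.

**The landing step.** The rates $r^*$ lie on the boundary of $\mathcal R$, so cheap corrections may be available in only one direction. By (R1), at least one direction is available. That is, there is $a>0$ such that each nonzero $x\in\ker\ell$ has a sign $\chi(x)\in\{\pm1\}$ and rates $r(x)\in\mathcal R$ with
$$
-\chi(x)\,\beta\,(r(x)-r^*)\cdot x\ge a|x|.\tag{6}
$$

By (1), the map $v\mapsto\ell(F(\Delta,v))$ has difference quotients $\beta+O(\eta)$ on $|v|\le\eta$. Let $v^0$ be its zero, and put $x=F(\Delta,v^0)\in\ker\ell$. A *landing step* does the following.

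- If $|x|\le\nu_1$, it uses the admission gap $v^0$ and ends the cycle. The next gap has norm at most $2\nu_1$.
- Otherwise, it uses the admission gap $v$ for which $\ell(F(\Delta,v))=\chi(x)\tau|x|$.

In the second case $|v-v^0|=O(\tau|x|)$ and $|\xi|\le\tau^2|x|$. The next gap therefore satisfies
$$
\Delta=x+O(\tau|x|),\qquad\ell(\Delta)=\chi(x)\,\tau|x|\,(1+O(\tau)).\tag{7}
$$
We check below that every prescribed admission gap can be realized.

**Waiting.** A cycle starts with $|\Delta|\le2\nu_1$. The policy selects meritocratically until $|U|\ge\eta_1$. During this phase, (2) gives
$$
|\Delta(t+1)|\le(\lambda+C\eta)|\Delta(t)|+\nu,\qquad|S(t+1)|\le\rho_1|S(t)|+C\eta|\Delta(t)|+\nu.
$$
By the first bound, the phase lasts at least $(1-o(1))L/\log\lambda$ generations. By the second, $|S|=O(\nu_1+\eta\eta_1)=o(\eta_1)$ throughout. So if the phase ends, it ends with $\Delta=U_0(e+o(1))$, where $\eta_1\le|U_0|\le2\lambda\eta_1$. Its regret is zero.

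**Resetting.** The policy applies $r_1,\dots,r_{n-1}$ from Lemma 4, moved into $\mathcal R(Y)$. This gives $\Delta=U_0(x_n+o(1))$. It then takes a landing step. The prescribed admission gap is $U_0(r_n\cdot x_n+o(1))$, and
$$
x=U_0(x_{n+1}+o(1)).
$$
Since $r_n$ is interior and $x_n\ne0$, this admission gap can be realized with rates $r_n+o(1)$. The phase has total regret at most $2N(c'+o(1))$.

**Holding.** The policy repeats landing steps until the cycle ends. Suppose the current gap satisfies (7) for some $x$. For $|v|\le C|\Delta|$, equation (1) gives
$$
\beta(v-r^*\cdot\Delta)=\ell(F(\Delta,v))-\lambda\ell(\Delta)+O(\eta|\Delta|).\tag{8}
$$
In particular, $v^0-r^*\cdot\Delta=O(\tau|x|)$. The new vector $x'=F(\Delta,v^0)$ therefore satisfies
$$
x'=Mx+O(\tau|x|),\qquad |x'|\le(\rho_1+o(1))|x|.\tag{9}
$$
So the new target for $\ell(F)$ has absolute value at most $\tau|x|$. By (7) and (8), the prescribed $v$ satisfies
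$$
\tfrac12(\lambda-1)\tau|x|\le-\chi(x)\,\beta\,(v-r^*\cdot\Delta)\le2\lambda\tau|x|.
$$
By (6), for a large constant $C$, this $v$ lies between $r^*\cdot\Delta$ and $\big(r^*+C\tau(r(x)-r^*)\big)\cdot\Delta$, with margins of order $\tau|\Delta|$. It can therefore be realized with regret $O(\tau N)$. By (9), the phase lasts $O(\log N)$ generations, so its total regret is $o(N)$.

When $\rho>0$, we also need a lower bound on the duration of this phase. Write $\ker\ell=E_\rho\oplus E'$, where $E'$ is the spectral subspace for the smaller eigenvalues. Choose $0<\rho_3<\rho_4<\rho$, with $\rho_4$ as close to $\rho$ as desired. Choose norms in which $|Mz|\ge\rho_4|z|$ on $E_\rho$ and $|Mz|\le\rho_3|z|$ on $E'$.

By Lemma 4, the first $x$ has an $E_\rho$-component of order $\eta_1$, and the ratio of its $E'$-component to its $E_\rho$-component is bounded by a constant. For large $N$, (9) preserves this bound on the ratio. It also multiplies the norm of the $E_\rho$-component by at least $\rho_4-O(\tau)$ at each step. So reaching $|x|\le\nu_1$ takes at least $(1-o(1))L/\log(1/\rho_4)$ generations.

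**Conclusion.** On $\mathcal G$, parity holds throughout and each cycle has regret at most $2N(c'+o(1))$. Each completed cycle lasts at least
$$
(1-o(1))\,L\Big(\frac1{\log\lambda}+\frac1{\log(1/\rho_4)}\Big)
$$
generations, with the last term omitted if $\rho=0$. The complement of $\mathcal G$ contributes $o(1)$ to the expected regret per generation. Since $T/\log N\to\infty$, the last incomplete cycle is negligible. Letting $c'\downarrow\kappa(1)$ and $\rho_4\uparrow\rho$ completes the proof. ∎

### A.5 Proof of Theorem 2(c)

The polytope $\mathcal R$, the rates $r^*$ and the cost $c$ do not depend on $\varphi$. Fix $M$ and display the dependence on $g$. By definition, $\kappa(\theta;g)=\kappa(1;\theta g)$.

This is a monotone function of $\theta$ with values in $[0,\infty]$, so it has at most countably many discontinuities. Hence, on each ray of vectors $g$, the equality $\kappa(1+)=\kappa(1)$ fails at no more than countably many points. The exceptional set of pairs $(M,g)$ is measurable, because each $\kappa(\theta)$ is upper semicontinuous in $(M,g)$. It is null by Fubini's theorem in polar coordinates.

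For fixed $M$, excitability can fail only on a proper subspace of vectors $g$. The formula for $\Pi_N(\eta)$ now follows from parts (a) and (b). ∎

### A.6 Proof of Proposition 1

The policy selects meritocratically. It divides the seats of type $k$ between the groups so that $\ell(F(\Delta,v))=0$, up to rounding. By (1), this requires
$$
v-r^*\cdot\Delta=-\lambda U/\beta+O(|\Delta|^2).
$$
Suppose $|\Delta|$ and $|Y-y^*|$ are $O(\nu)$. Then the adjustment moves $O(N\nu)=O(\sqrt N\log N)$ seats. It is feasible because, under equal rates, each group has order $N$ admitted and order $N$ rejected members of type $k$.

The noise from the transitions satisfies Lemma 1(i). While it is at most $\nu$, we have
$$
|U(t+1)|\le\nu,\qquad|S(t+1)|\le\rho_1|S(t)|+C|U(t)|+C|\Delta(t)|^2+\nu.
$$
By induction, $|\Delta|$ and $|Y-y^*|$ remain $O(\nu)$ up to time $T$, with probability $1-N^{-\omega(1)}$. ∎

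### A.7 Proof of Theorem 3

Here $M_0=0$, so $M=g\,r^{*\top}$ has rank one. Thus $e$ is parallel to $g$, $\rho=0$, and
$$
M_\theta(r)e=\big(\lambda+\theta(r-r^*)\cdot g\big)e.
$$
A reversal requires a negative factor, and one negative factor suffices.

Put $\psi(\mu)=\min\{c(r):r\in\mathcal R,\ r\cdot g\le\mu\}$. This function is convex. It is finite near $0$, by (R1) and the identity $\alpha\mathbf 1\cdot g=0$. So it is continuous near $0$, and $\kappa(\theta)=\psi(\lambda-\lambda/\theta)$ for $\theta$ near $1$. This proves the formula for $\kappa$.

Under a lottery, $r\cdot\Delta=0$ and $F(\Delta,0)=0$. On $\mathcal G$, the next gap therefore has norm at most $\nu$. Until the following lottery, (2) gives
$$
|\Delta|\le C(\lambda+C\eta)^P\nu=O(\eta/\log N).
$$
So parity is sustained, and the regret per generation is $(1+o(1))\,2Nc(\alpha\mathbf 1)/D_N$.

Suppose $g_k/y_k^*$ is affine in $w_k$, which always holds when $m=2$. Then $c(r)$ is an affine function of $r\cdot g$ on $\mathcal R$. It vanishes at $r\cdot g=\lambda$ and is positive at $r\cdot g=0$. Hence $\psi(0)=c(\alpha\mathbf 1)$, and Theorem 2(a) shows that the policy is asymptotically optimal. ∎

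### A.8 Proof of Theorem 4

Identify $\Delta$ with the gap in the share of high types. The stationary share of high types is $\alpha p$, and $M_1(r)$ is multiplication by
$$
\mu(r)=(1-\alpha)\epsilon+p(r_2-r_1).
$$
On $\mathcal R$ we have $r_2=\alpha+(1-\alpha p)(r_2-r_1)$, and $r_2$ ranges over $[0,1]$ because $\alpha<\frac12$. It follows that $\mu$ ranges over $[\mu_{\min},\lambda]$, where
$$
\mu_{\min}=\frac{\hat\epsilon-\alpha p}{1-\alpha p},\qquad c(r)=\alpha p(1-r_2)=\alpha(1-\alpha p)\big(\lambda-\mu(r)\big).
$$
The conditions $\lambda>1$, $\mu_{\min}<0$ and $\mu_{\min}>1$ are equivalent to $\hat\epsilon>1-p$, $\hat\epsilon<\alpha p$ and $\hat\epsilon>1$, respectively. Lemma 1 and equation (2) do not require Assumption 1.

*Part (a).* Here $0<\lambda<1$. By (2), meritocracy keeps $|\Delta|=O(\nu)$ on $\mathcal G$.

*Part (b).* As in A.7, $\kappa(1+)=\kappa(1)$ is the cost of rates with $\mu(r)=0$. This cost is $\alpha(1-\alpha p)\lambda=\alpha(\hat\epsilon+p(1-\alpha))$. Apply Theorem 2 with $\rho=0$.

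*Parts (c) and (d).* In case (c), $0<\mu_{\min}<1$. Always using the rates with $\mu(r)=\mu_{\min}$, moved into $\mathcal R(Y)$, sustains parity with regret $O(N)$ per generation.

For the lower bounds, take any fair policy that sustains $\eta$-parity. Fix a large constant $K\ge1$, and put
$$
V_t=\log\max\{\sqrt N|\Delta(t)|,K\}.
$$
Let $T'$ be the first time at which parity fails or $|Y-y^*|>C\eta$, capped at $T$. Then $\mathbb ET'=(1-o(1))T$. For $t<T'$, condition on the history and the chosen rates, and consider two cases.

- Suppose $\sqrt N|\Delta(t)|\ge K$. The function $z\mapsto\log\max\{|z|,K\}$ is $1/K$-Lipschitz. By (2) and Lemma 1(i), the expected increase of $V$ is at least $\log\mu(\tilde r_t)-C/K-o(1)$.
- Suppose $\sqrt N|\Delta(t)|<K$. Then $V$ cannot decrease. By Lemma 1(ii), it increases by at least $\log2$ with probability bounded away from zero.

Since $\mu_{\min}>0$, we have $\log\mu(r)\ge\log\lambda-Cc(r)$. So for large $K$ there is $a>0$ such that the expected increase is always at least $a-Cc(\tilde r_t)$. In case (d), we have $\log\mu(r)\ge\log\mu_{\min}>0$, and we can choose $K$ and $a$ so that the expected increase is always at least $a$.

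On the other hand, $0\le V_t\le\log N$ for large $N$. Sum the expected increases up to $T'$ and use $T/\log N\to\infty$. In case (c), we obtain
$$
\frac1T\,\mathbb E\sum_{t<T'}c(\tilde r_t)\ge\frac aC-o(1),
$$
so the regret per generation is $\Omega(N)$ by (2). In case (d), we obtain $(1-o(1))aT\le\log N$, which is impossible. ∎
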